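# Logical Analysis of Uniformly Sampled Data: The Price of Justification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier is called justifiable, or a *bi-theory*, if each of its answers, positive or negative, follows from a conjunctive rule which is supported by a training example. Boros, Crama, Hammer, Ibaraki, Kogan and Makino showed that decision trees and nearest neighbor rules are bi-theories, and asked how much bi-theories add to decision trees. We study this question in terms of what can be learned from uniformly distributed, correctly labeled binary examples.

Our main theorem states that if the best bi-theory on $m$ examples has expected error at most $Km^{-\gamma}$ for every $m$, then the target function is within $\varepsilon$ of a decision tree of depth $(\log K/\varepsilon)^{c(\gamma)}$, whatever the number $n$ of variables. For a target with a $t$-term DNF, error $c\,\varepsilon^2/t$ at a single sample size $m$, with $c$ a small constant, already yields depth polynomial in $\log(mt)/\varepsilon$.

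We also construct, for every fixed $\delta>0$, DNFs of polynomial size on which all bi-theories built from $2^{n^{1-\delta}}$ examples have expected error at least $1/2-o(1)$, although polynomially many examples suffice when only the positive answers need justification. Finally, we exhibit a rare class on which bi-theories reach, with polynomially many examples, an inverse polynomial error for which decision trees need $2^{\Omega(n/\log n)}$ leaves.

## 1 Introduction

When an automated decision is challenged, a natural defense is to cite a precedent: the case at hand satisfies a certain rule, an earlier case satisfied it too, and the rule is applied without exception. Boros, Crama, Hammer, Ibaraki, Kogan and Makino [3] made this requirement precise within the Logical Analysis of Data (LAD) of Crama, Hammer and Ibaraki [7]. They called *bi-theories* the classifiers which can defend all their answers in this way. They proved that reasonable decision trees and nearest neighbor rules are bi-theories, and that some bi-theories are not reasonable trees. The first of their open questions concerns the gap between bi-theories and trees.

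Behind this question lies a practical one. Every consistent data set has a justifiable classifier, but it need not have an accurate one. Which concepts can be learned, from a moderate number of examples, by someone who has to justify every answer?

We show that for uniformly distributed examples the requirement is severe. Polynomial learnability by bi-theories is possible only for concepts that are approximated, to any fixed accuracy, by decision trees of polylogarithmic depth. This holds for all learning algorithms, even for those which know the concept in advance.

The paper is structured as follows. We continue with a small example and a discussion of earlier work. Section 2 contains the definitions. Section 3 states and interprets the results, and Section 4 lists open questions. The proofs are gathered in Appendix A.

### 1.1 An example

Suppose that a machine fails exactly when both parts of one of two redundant pairs are worn, that is, according to $f=x_1x_2\vee x_3x_4$. Four inspections are on record.

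| Machine | $x_1$ | $x_2$ | $x_3$ | $x_4$ | Failure |
|---|---|---|---|---|---|
| A | 1 | 1 | 0 | 0 | yes |
| B | 0 | 0 | 1 | 1 | yes |
| U | 0 | 1 | 0 | 1 | no |
| W | 1 | 0 | 1 | 0 | no |

An inspector who uses $f$ can justify every prediction of failure by citing A or B. However, she cannot justify clearing the machine $(1,0,0,1)$. Her reason is the rule $\overline x_2\overline x_3$, which applies neither to U nor to W. She may switch to the decision tree $x_1x_2\vee\overline x_1x_3$, which is justifiable, but then she errs on 3 of the 16 possible machines.

With many pairs, a negative rule of $f$ has to mention every pair, and a random precedent is exponentially unlikely to satisfy it. This alone does not prove that learning is hard, since the inspector may use any justifiable approximation of $f$, tailored to her data. Our task is to control all such approximations at once.

### 1.2 Earlier work

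Jothishwaran, Srivastava, Singla and Gangopadhyay [11] bound the generalization error of LAD models with few cubic terms. They do not impose two-sided justification. The bi-theory condition says, in the language of Bshouty [4], that the examples provide monotone bases for the classifier and its negation. In particular, a bi-theory on $m$ examples is a disjunction of at most $m$ unate functions, so that its average sensitivity is $O(\sqrt{n\log(2m)})$ by a theorem of Kane [13]. This restriction is of no help for DNFs of polynomial size, whose average sensitivity is logarithmic.

Several known theorems construct decision trees from other information. Ehrenfeucht and Haussler [8] start from a short DNF together with a short CNF. Smyth [16], Kahn, Saks and Smyth [12], and Harsha, Jain and Radhakrishnan [10] start from approximate descriptions of both classes by small certificates. Chattopadhyay, Dahiya, Mande, Radhakrishnan and Sanyal [5] start from a small randomized tree.

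None of these is supplied by a bi-theory. Its rules may have about $n/2$ literals, and there may be exponentially many of them. For instance, the nearest neighbor rule for one positive and one negative example is a majority vote over the coordinates in which they differ. The tree that we construct therefore approximates the *target*, and we have to exploit the independence of the examples from the target.

Our use of sensitivity moments to control random restrictions is inspired by Gopalan, Servedio, Tal and Wigderson [9]. Other borrowed ideas are credited where they occur. Let us also mention that Anthony [1] studies nearest neighbor representations whose prototypes can be chosen freely, and that Blum, Hanneke, Pabbaraju and Saless [2] study a different form of justification by examples, relative to a given hypothesis class.

## 2 Notations and definitions

### 2.1 Patterns, bi-theories and witnesses

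Let $\mathbb B=\{0,1\}$ and $\mathbb V=\{1,\dots,n\}$. We write $T(f)$ and $F(f)$ for the sets of true and false points of a Boolean function $f$ on $\mathbb B^n$. For $x,y\in\mathbb B^n$, let $\Delta(x,y)$ be the set of coordinates in which they differ, and let $[x,y]$ be the smallest subcube containing both. The point $x^B$ arises from $x$ by complementing the coordinates in $B\subseteq\mathbb V$.

A *partially defined Boolean function* is a pair $(T,F)$ of disjoint subsets of $\mathbb B^n$. A function $h$ is an *extension* of it if $T\subseteq T(h)$ and $F\subseteq F(h)$. A *pattern* is a term which covers some point of $T$ and no point of $F$, and a *co-pattern* is a pattern of $(F,T)$. An extension is a *theory* if it is a disjunction of patterns. It is a *bi-theory* if, in addition, its negation is a disjunction of co-patterns.

Let us call $a\in T\cup F$ a *witness* of $x$ if $h$ is constant on $[x,a]$. A term covering $x$ and $a$ covers all of $[x,a]$, and $[x,a]$ is itself defined by a term. This gives the following reformulation.

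**Claim 2.1.** *An extension is a theory if and only if each of its true points has a witness, and it is a bi-theory if and only if every point has a witness.* □

A decision tree is *reasonable* for $(T,F)$ if it defines an extension, every leaf receives an example, and every internal vertex receives examples of both classes. By [3], reasonable trees are bi-theories, and so are the nearest neighbor rules of all Hamming distances with positive weights.

### 2.2 Learning curves

Let $\mu$ be the uniform measure on $\mathbb B^n$, and let $\operatorname{dist}(f,h)=\mu\{x: f(x)\ne h(x)\}$. A *sample* $S=(a^1,\dots,a^m)$ consists of independent uniform points. The target $f$ divides them into positive examples $T$ and negative examples $F$. We define the *justified learning curve* of $f$ by

$$\operatorname{err}_f(m)=\mathbb E_S\ \min\{\operatorname{dist}(f,h): h\text{ is a bi-theory of }(T,F)\}.$$

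The minimum is taken with full knowledge of $f$ and $S$. Hence $\operatorname{err}_f(m)$ bounds from below the expected error of every learner which outputs bi-theories. This includes nearest neighbor methods with arbitrarily tuned positive weights. Upper bounds on $\operatorname{err}_f(m)$ assert only that good classifiers exist.

Throughout, $\log$ denotes the binary logarithm.

## 3 Main results

### 3.1 Power laws and decision trees

If $f$ has a decision tree with $\ell$ leaves, then $\operatorname{err}_f(m)\le \ell/m$ (see Proposition 3.2). Our main theorem shows that, approximately and up to a quasi-polynomial increase in size, trees are the only source of such power laws.

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $K\ge2$ and $0<\gamma\le1$, and let $f$ be a Boolean function such that*

$$\operatorname{err}_f(m)\le Km^{-\gamma}\qquad\text{for all } m\ge1. \tag{1}$$

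*Then for every $0<\varepsilon\le1/2$, the function $f$ is within distance $\varepsilon$ of a decision tree of depth at most*

$$\left(\frac{\log K}{\gamma\varepsilon}\right)^{(c/\gamma)\log(2/\gamma)}.$$

No assumption is made on the form of $f$, and the bound does not involve $n$.

The proof has four steps. We first deduce from (1) that the sensitivity of $f$ has exponential tails. This allows us to pass from the witnesses of the unknown bi-theories to subcubes on which $f$ itself is constant, although these subcubes have large codimension and are found only with small probability. We then replace them by a small set $C(x)$ of coordinates, such that $f(x)$ survives sparse random changes outside $C(x)$. Finally, for correlated points of opposite classes these sets must intersect, and this produces variables worth querying. It is in the last step that justification of *both* answers is used.

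In the opposite direction, a good tree can always be adapted to the data.

**Proposition 3.2.** *If $f$ is within distance $\varepsilon$ of a decision tree with $\ell$ leaves, then one can associate a reasonable tree with each sample of size $m$ so that the expected error is at most $2\varepsilon+\ell/m$.*

**Corollary 3.3.** *Let $b\ge1$ and $n\ge2$. Suppose that a learner which outputs bi-theories has expected error at most $\varepsilon$ on $f$ whenever $0<\varepsilon<1$ and $m\ge(n/\varepsilon)^b$. Then for every $0<\varepsilon\le1/2$ there is a $d\le(\log n/\varepsilon)^{c(b)}$ such that $f$ is within distance $\varepsilon$ of a tree of depth $d$, and reasonable trees attain expected error at most $3\varepsilon$ for all $m\ge2^d/\varepsilon$.*

Thus, at any fixed accuracy, whatever bi-theories learn from polynomially many uniform examples is within the reach of reasonable trees on quasi-polynomially many.

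### 3.2 Concepts with few patterns

The concepts for which LAD is designed are those with a short DNF. If $f$ has a DNF with $t$ terms, then the terms covering some positive example form a theory with expected error at most $t/m$. Indeed, a term of measure $u$ is missed with probability $(1-u)^m\le 1/(um)$. So the justification of positive answers alone is cheap.

For these concepts, hypothesis (1) can be replaced by an assumption on one sample size.

**Theorem 3.4.** *There is an absolute constant $c$ with the following property. Let $f$ have a DNF with $t\ge2$ terms, and let $0<\varepsilon\le1/2$. If $\operatorname{err}_f(m)\le2^{-19}\varepsilon^2/t$ for some $m$, then $f$ is within distance $\varepsilon$ of a decision tree of depth at most $(\log(mt)/\varepsilon)^c$.*

This leaves open the possibility that bi-theories at least learn short DNFs roughly, say with error $0.49$. They do not, even from an enormous sample.

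**Theorem 3.5.** *For every $0<\delta<1$ and infinitely many $n$, there is a function $f$ of $n$ variables which has a DNF with at most $n^{\lceil3/\delta\rceil}$ terms and satisfies*

$$\operatorname{err}_f(m)\ge\frac12-O\big(n^{-\delta/9}\big)\qquad\text{for all } m\le2^{n^{1-\delta}}.$$

*The same bound holds if only the false points are required to have witnesses.*

For these functions, justifying the negative answers raises the necessary number of examples from a polynomial to more than $2^{n^{1-\delta}}$. By comparison, $O(2^n)$ examples suffice for any function and any fixed accuracy.

### 3.3 Rare classes

At very small errors, bi-theories can do much better than trees. Let $w$ be a multiple of 20, let $t=2^{w/20}$ and $n=tw$, and consider

$$f_w=\bigvee_{j=1}^{t}\ \bigwedge_{i=1}^{w}x_{ji}.$$

The positive class has measure about $t^{-19}$.

**Theorem 3.6.** *Let $r\ge1$ be a fixed integer, and let $w$ be sufficiently large.*

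(a) *For $m=n^22^{(r+1)^2w}=n^{O(r^2)}$ we have $\operatorname{err}_{f_w}(m)\le2t^{-r}$.*

(b) *Every decision tree within distance $t^{-19}/8$ of $f_w$ has at least $2^{t/2-3}$ leaves.*

Since $t=\Theta(n/\log n)$, the choice $r=20$ gives an exponential separation between bi-theories and trees. The choice $r=40$ and $\varepsilon=t^{-19}/8$ satisfies the hypothesis of Theorem 3.4 with $\log(mt)=O(\log(1/\varepsilon))$, while the depth must be $\Omega(\varepsilon^{-1/19})$. Hence the polynomial dependence on $1/\varepsilon$ in that theorem is necessary.

## 4 Future research

Under the uniform distribution, we have shown that polynomial learning with justification requires approximability by shallow trees, and that justification can be exponentially expensive for short DNFs. Several questions remain.

Theorem 3.1 assumes a power law at all sample sizes. Does one sample size suffice for arbitrary targets, as it does for DNFs? Is the polynomial dependence on $1/\varepsilon$ necessary in Theorem 3.1 as well? Can bi-theories approximate the majority function to every fixed accuracy from polynomially many uniform examples? We also do not know the right form of these results for biased or numerical attributes.

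## A Proofs of main results

### A.1 Tools

Let $\mathbb V_\lambda$ be a random subset of $\mathbb V$ which contains each element independently with probability $\lambda$. Besides Hoeffding's inequality, we use three published results.

**Hypercontractivity** [15, Chapter 10]. Let $0<\lambda\le1/2$, and let $g$ be a real function of $\mathbb V_\lambda$, with coefficients $\hat g(J)$ in the orthonormal product basis. If $0<\kappa<1$ and $0\le\varrho\le\lambda^\kappa(1-\kappa)/(1+\kappa)$, then

$$\sum_J\varrho^{|J|}\hat g(J)^2\le\|g\|_{2/(1+\kappa)}^2. \tag{2}$$

**Small-set expansion** [15, Chapter 9]. Let $x$ be uniform in a cube, and let $y$ arise from $x$ by resampling each coordinate independently with probability $\lambda$. For a set $A$ of measure $\alpha$,

$$\Pr(x\in A,\ y\in A)\le\alpha^{2/(2-\lambda)}\le\alpha^{1+\lambda/2}. \tag{3}$$

**The convex distance inequality** [18]. For an event $\mathcal A$ in a product space, let

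$$d(u,\mathcal A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{v\in\mathcal A}\sum_{i:\,u_i\ne v_i}\alpha_i .$$

Then $\mathbb E\exp(d(u,\mathcal A)^2/4)\le1/\Pr(\mathcal A)$. By Jensen's inequality,

$$\mathbb E\,d(u,\mathcal A)^2\le4\ln(1/\Pr(\mathcal A)). \tag{4}$$

A set $B\subseteq\mathbb V$ is a *block* at $x$ if $f(x^B)\ne f(x)$. A coordinate $i$ is *sensitive* at $x$ if $\{i\}$ is a block, and $s(x)$ denotes the number of sensitive coordinates. A set is *free* at $x$ if it contains no block at $x$, or equivalently no inclusion-minimal block. The next observation goes back to Nisan [14].

**Lemma A.1.** *If $B$ is a minimal block at $x$, then every element of $B$ is sensitive at $x^B$. Hence, for given $y$ and $j$, at most $\binom{s(y)}j$ pairs $(x,B)$ consist of a point and a minimal block at it with $|B|=j$ and $x^B=y$.*

*Proof.* For $i\in B$, minimality gives $f(x^{B\setminus\{i\}})=f(x)\ne f(x^B)$. □

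### A.2 From learning curves to free sets

For each sample we fix a bi-theory $h$ of minimum error and a witness $a(x)$ of each point $x$, and we let $E=\{x:h(x)\ne f(x)\}$. We will repeatedly use the following fact:

$$\text{if } x\notin E \text{ and } B\subseteq\Delta(x,a(x)) \text{ is a block at } x, \text{ then } x^B\in E. \tag{5}$$

Indeed, $x^B\in[x,a(x)]$, so that $h(x^B)=h(x)=f(x)\ne f(x^B)$.

In this subsection we assume (1), and we put $M=2^{17}K/\gamma^2$ and $\lambda=\gamma/512$.

**Lemma A.2.** *We have $\mathbb E_x\,e^{8\lambda s(x)}\le M$.*

*Proof.* Let $\beta=\gamma/32$, and for real $r\ge0$ let $W(r)=\mathbb E_x[s(x)\mathbf 1_{s(x)\ge r}]$. Fix $r$, and take a sample of size $m=\lceil e^{r/16}\rceil\le2e^{r/16}$.

Call a point $x$ with $s(x)\ge r$ *exceptional* if some example differs from $x$ in fewer than $s(x)/4$ of its sensitive coordinates. By Hoeffding's inequality, this has probability at most $me^{-s(x)/8}\le2e^{-s(x)/16}$.

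If $s(x)\ge r$ and $x$ is neither exceptional nor in $E$, then by (5) at least $s(x)/4$ of its neighbors of the opposite class lie in $E$. A point $y$ is such a neighbor of exactly $s(y)$ points. Therefore

$$\sum_{x:\,s(x)\ge r}s(x)\le5\sum_{y\in E}s(y)+\sum_{x\text{ exceptional}}s(x).$$

We now divide by $2^n$ and average over the sample. For any $R$, the first term contributes at most $5R\operatorname{err}_f(m)+5W(R)$, where $\operatorname{err}_f(m)\le Ke^{-2\beta r}$. The second contributes at most $24e^{-\beta r}$, because $2se^{-s/16}\le24e^{-s/32}$. Taking $R=r+3/\beta$, we obtain

$$W(r)\le5K(r+3/\beta)e^{-2\beta r}+5W(r+3/\beta)+24e^{-\beta r}.$$

The number $A=\sup_{r\ge0}e^{\beta r}W(r)$ is finite, since $W(r)=0$ for $r>n$. As $(u+3)e^{-u}\le3$ for $u\ge0$ and $5e^{-3}<1/4$, the last inequality gives $A\le15K/\beta+A/4+24$. Thus $A\le21K/\beta$.

It follows that $\mu\{s\ge r\}\le(21K/\beta)e^{-\beta r}$ for all integers $r\ge0$. Since $8\lambda=\beta/2$, we conclude that

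$$\mathbb E\,e^{8\lambda s}\le\frac{21K/\beta}{1-e^{-\beta/2}}\le\frac{84K}{\beta^2}\le M.\qquad□$$

**Lemma A.3.** *Let $Z(x)=\Pr(\mathbb V_{2\lambda}\text{ is free at }x)$. For all $m,k\ge1$,*

(i) $\mu\{x: Z(x)<1/(2m)\}\le4\sqrt{M\operatorname{err}_f(m)}$;

(ii) *for uniform $x$, the set $\mathbb V_\lambda$ contains a minimal block at $x$ of size greater than $k$ with probability at most $2^{-k}M$.*

*Proof.* (i) Let $x$ be uniform, and let $R$ be distributed as $\mathbb V_{4\lambda}$, with $x$, $R$ and $S$ independent. If $R\cap\Delta(x,a(x))$ is not free at $x$, then by (5) either $x\in E$, or $R$ contains a minimal block $B$ with $x^B\in E$. By Lemma A.1, the Cauchy–Schwarz inequality and Lemma A.2, this event has probability at most

$$\operatorname{err}_f(m)+\mathbb E_{S,y}\big[\mathbf 1_E(y)(1+4\lambda)^{s(y)}\big]\le2\sqrt{M\operatorname{err}_f(m)}.$$

On the other hand, for fixed $x$, each of the $m$ sets $R\cap\Delta(x,a^l)$ is distributed as $\mathbb V_{2\lambda}$. If $Z(x)<1/(2m)$, then with probability more than $1/2$ none of them is free at $x$, and the event occurs. This proves (i).

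(ii) By Lemmas A.1 and A.2, the probability is at most

$$\mathbb E_y\sum_{j>k}\binom{s(y)}j\lambda^j\le2^{-k}\,\mathbb E_y(1+2\lambda)^{s(y)}\le2^{-k}M.\qquad□$$

### A.3 From free sets to decision trees

The two lemmas of this subsection do not involve samples. The first turns a small probability of avoiding a family of sets into a high one, at the cost of halving the density and discarding a few elements.

**Lemma A.4.** *Let $0<\lambda\le1/4$, $0<\eta<1$ and $L,k\ge1$. Let $\mathcal F$ be a family of nonempty subsets of $\mathbb V$ of size at most $k$. Suppose that $\mathbb V_{2\lambda}$ contains no member of $\mathcal F$ with probability at least $e^{-L}$. Then there is a set $C$ with*

$$|C|\le k\,(4Lk/\eta^2)^{4\log(1/\lambda)}$$

*such that $\mathbb V_\lambda\setminus C$ contains a member of $\mathcal F$ with probability at most $\eta$.*

*Proof.* Put $\kappa=1/(4\log(1/\lambda))$ and $\theta=(\eta^2/(4Lk))^{1/\kappa}$. Let $U$ be distributed as $\mathbb V_{2\lambda}$, and let $U'$ retain each element of $U$ independently with probability $1/2$. Then $U'$ is distributed as $\mathbb V_\lambda$.

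Consider nonnegative weights $\omega(J,B)$, for $B\in\mathcal F$ and $B\subseteq J\subseteq\mathbb V$, and write

$$g(J)=\sum_B\omega(J,B),\qquad g_i(J)=\sum_{B\ni i}\omega(J,B).$$

Choose the weights so as to maximize $\tau=\mathbb E\,g(U')$, subject to $g(J)\le1$ for all $J$ and $\mathbb E\,g_i(U')\le\theta$ for all $i$. Let $C=\{i:\mathbb E\,g_i(U')=\theta\}$. Since $\sum_i\mathbb E\,g_i(U')\le k$, we have $|C|\le k/\theta$.

If $J$ contains a member $B$ of $\mathcal F$ which is disjoint from $C$, then $g(J)=1$, for otherwise we could increase $\omega(J,B)$. It is therefore enough to show that $\tau\le\eta$.

Define $G(U)=\mathbb E[g(U')\mid U]$ and $G_i(U)=\mathbb E[g_i(U')\mid U]$. The indicators of $i\in U$ and $i\in U'$ have squared correlation $\varrho=(1-2\lambda)/(2-2\lambda)\le1/2$. Expanding in the product bases, we get $\mathbb E\,G_i^2=\sum_J\varrho^{|J|}\hat g_i(J)^2$.

Since $\kappa\le1/8$, we have $\lambda^\kappa(1-\kappa)/(1+\kappa)\ge2^{-1/4}\cdot7/9>1/2$, so that (2) applies. As $0\le g_i\le1$, it yields $\mathbb E\,G_i^2\le(\mathbb E\,g_i)^{1+\kappa}$. Hence

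$$\mathbb E\sum_iG_i(U)^2\le k\theta^\kappa. \tag{6}$$

Let $\mathcal A$ be the collection of sets containing no member of $\mathcal F$. If $U_0\in\mathcal A$, then every member $B\subseteq U$ meets $U\setminus U_0$, and so $\sum_{i\in U\setminus U_0}G_i(U)\ge G(U)$. By the definition of the convex distance,

$$G(U)\le d(U,\mathcal A)\Big(\sum_iG_i(U)^2\Big)^{1/2}.$$

Taking expectations and using the Cauchy–Schwarz inequality, (4) and (6), we obtain $\tau^2\le4Lk\theta^\kappa=\eta^2$. □

The next proof uses the familiar conflict between certificates of opposite values (compare [12, 16]). Our sets are weaker than certificates, so we apply this idea to correlated points.

**Lemma A.5.** *Let $0<\lambda,\varepsilon\le1/2$ and $N\ge1$. Suppose that a set $C(x)$ of at most $N$ coordinates is assigned to each point $x$, and that*

$$\Pr\big(\mathbb V_\lambda\setminus C(x)\text{ is not free at }x\big)\le\lambda\varepsilon/8,$$

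*where $x$ is uniform and independent of $\mathbb V_\lambda$. Then $f$ is within distance $\varepsilon$ of a decision tree of depth at most $(2N/\varepsilon)\,(4N/(\lambda\varepsilon))^{2/\lambda}$.*

*Proof.* Put $\theta=(\lambda\varepsilon/(4N))^{2/\lambda}$. We grow a tree as follows. At a vertex with subcube $Q$, we query a variable $i$, not yet queried, for which $\Pr(i\in C(x)\mid x\in Q)\ge\theta$. If there is none, the vertex becomes a leaf, labeled by the majority value of $f$ on $Q$.

The expected number of variables on the path of $x$ which belong to $C(x)$ is at least $\theta$ times the average depth. It is also at most $N$. So the average depth is at most $N/\theta$.

To estimate the error, choose a uniform $x$ and an independent $U$ distributed as $\mathbb V_\lambda$. Obtain $y$ from $x$ by resampling those coordinates of $U$ which are not queried on the path of $x$. Both points reach the same leaf, and $(y,U)$ has the same distribution as $(x,U)$. Thus, except with probability $\lambda\varepsilon/4$, the set $U\setminus C(x)$ is free at $x$ and the set $U\setminus C(y)$ is free at $y$.

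Assume that both sets are free and that $f(x)\ne f(y)$. We claim that $C(x)\cap C(y)$ meets $\Delta(x,y)$. Otherwise, let $z$ agree with $x$ on $C(x)$ and with $y$ elsewhere. Then $\Delta(x,z)\subseteq U\setminus C(x)$ and $\Delta(y,z)\subseteq U\setminus C(y)$. This gives $f(x)=f(z)=f(y)$, a contradiction.

The elements of $\Delta(x,y)$ are unqueried. On a leaf $Q$, let $\alpha_i=\Pr(i\in C(x)\mid x\in Q)$. By (3), the conditional probability that $C(x)\cap C(y)$ contains an unqueried variable is at most

$$\sum_{i\text{ unqueried}}\alpha_i^{1+\lambda/2}\le N\theta^{\lambda/2}=\lambda\varepsilon/4.$$

Altogether, $\Pr(f(x)\ne f(y))\le\lambda\varepsilon/2$.

On the other hand, let $v\le1/2$ be the fraction of $Q$ on which $f$ takes its minority value. The Fourier expansion of the restriction $f_Q$ gives

$$\Pr(f(x)\ne f(y)\mid x\in Q)=2\sum_J\big(1-(1-\lambda)^{|J|}\big)\hat f_Q(J)^2\ge2\lambda v(1-v)\ge\lambda v.$$

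Averaging over the leaves, we see that the tree has error at most $\varepsilon/2$. By Markov's inequality, cutting it at depth $\lfloor2N/(\theta\varepsilon)\rfloor$ adds at most $\varepsilon/2$ to the error. □

**Proof of Theorem 3.1.** Let $M$ and $\lambda$ be as in Section A.2, and put

$$\eta=\lambda\varepsilon/24,\qquad m=\big\lceil(16KM/\eta^2)^{1/\gamma}\big\rceil,\qquad L=\ln(4m),\qquad k=\lceil\log(M/\eta)\rceil.$$

By (1) and Lemma A.3(i), all but an $\eta$ fraction of the points satisfy $Z(x)\ge e^{-L}$. For each such point, let $C(x)$ be the set provided by Lemma A.4 for the family of minimal blocks at $x$ of size at most $k$. For the other points, let $C(x)=\emptyset$.

If $\mathbb V_\lambda\setminus C(x)$ is not free at $x$, then $Z(x)<e^{-L}$, or the bad event of Lemma A.4 occurs, or $\mathbb V_\lambda$ contains a minimal block of size greater than $k$. Each of these has probability at most $\eta$, the last by Lemma A.3(ii). Since $3\eta=\lambda\varepsilon/8$, Lemma A.5 applies with $N=k(4Lk/\eta^2)^{4\log(1/\lambda)}$.

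Finally, let $\Lambda=\log K/(\gamma\varepsilon)\ge2$. The numbers $k$, $L$ and $1/\eta$ are at most $\Lambda^{O(1)}$, so that $N\le\Lambda^{O(\log(2/\gamma))}$. The resulting depth is at most $\Lambda^{O(\gamma^{-1}\log(2/\gamma))}$. □

**Proof of Proposition 3.2.** The argument parallels the factor two bound of Cover and Hart [6]. Extend the given tree $D$ below each leaf by querying all remaining variables in increasing order. Delete the vertices which receive no example, and contract those left with one successor. Label each leaf by the class of its example, and replace every maximal subtree with a constant label by a leaf. The result is a reasonable tree. It assigns to $x$ the value $f(b(x))$, where $b(x)$ is the example reached by following $x$ in the extended tree and changing branch whenever the indicated one is empty.

Let $Q$ be a leaf of $D$. Condition on $x\in Q$ and on the presence of an example in $Q$. Then $b(x)\in Q$. Complementing a fixed set of unqueried coordinates, in $x$ and in all examples lying in $Q$, preserves their joint distribution and complements the same coordinates of $b(x)$. Hence $b(x)$ is uniform in $Q$.

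An error requires that the leaf of $x$ contain no example, or that $D$ disagree with $f$ at $x$ or at $b(x)$. Its probability is thus at most $\sum_Q\mu(Q)(1-\mu(Q))^m+2\varepsilon\le\ell/m+2\varepsilon$. □

Corollary 3.3 follows, since its hypothesis implies (1) with $K=n$ and $\gamma=1/b$.

### A.4 Concepts with few patterns

**Proof of Theorem 3.4.** Put $\eta=\varepsilon/192$ and $k=\lceil\log(t/\eta)\rceil$. Let $f'\le f$ be the disjunction of those terms which have at most $k$ literals, so that $\operatorname{dist}(f,f')\le\eta$. In this proof, blocks, free sets and sensitivity refer to $f'$, while $h$, $E$ and $a(x)$ refer to $f$.

Every true point of $f'$ has sensitivity at most $k$. By Lemma A.1, minimal blocks at false points of $f'$ have size at most $k$, and each true point is reached by at most $2^k$ of them.

Suppose that $f(x)=0$ and $x\notin E$. If $\Delta(x,a(x))$ contains a minimal block $B$, then $f(x^B)=1$ and $h(x^B)=0$, so that $x^B\in E$. Therefore

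$$\Pr_{S,x}\big(f(x)=0\text{ and }\Delta(x,a(x))\text{ is not free at }x\big)\le(1+2^k)\operatorname{err}_f(m).$$

Each $\Delta(x,a^l)$ is distributed as $\mathbb V_{1/2}$. As in Lemma A.3, the false points of $f$ at which $\mathbb V_{1/2}$ is free with probability less than $1/(2m)$ have measure at most

$$2^{k+2}\operatorname{err}_f(m)\le8t\operatorname{err}_f(m)/\eta\le\eta.$$

For the other false points of $f$, we obtain $C(x)$ from Lemma A.4, with $\lambda=1/4$ and $L=\ln(4m)$. For a true point of $f'$, let $C(x)$ consist of the variables of a term of $f'$ covering it. Then $\mathbb V\setminus C(x)$ is free. The remaining points have measure at most $2\eta$, and we give them $C(x)=\emptyset$.

The total failure probability is at most $3\eta=\lambda(\varepsilon/2)/8$, and all sets have size at most $(\log(mt)/\varepsilon)^{O(1)}$. Lemma A.5 gives a tree of the required depth within distance $\varepsilon/2$ of $f'$, and hence within distance $\varepsilon$ of $f$. □

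Theorem 3.5 needs an argument which loses no constant factor in the error. We order the witnesses, as Kane [13] orders unate functions, but we work with subcubes in place of edges. The following lemma resembles the uniqueness of sources in the cube orientations of Szabó and Welzl [17].

For a subcube $Q$ and a point $b$, let $\operatorname{far}(Q,b)$ be the point of $Q$ which differs from $b$ in all coordinates that vary on $Q$.

**Lemma A.6.** *Let $H\subseteq\mathbb B^n$, and suppose that for each $x\in H$ there is an index $l$ with $[x,a^l]\subseteq H$. Let $c(x)$ be the least such index, and let $H_l=\{x\in H:c(x)=l\}$. Then for every subcube $Q$,*

$$\sum_{l=1}^m\mathbf 1\big[\operatorname{far}(Q,a^l)\in H_l\big]\le\mathbf 1[Q\subseteq H].$$

*Proof.* Let $l$ be the first index for which $x=\operatorname{far}(Q,a^l)$ belongs to $H_l$, if there is one. Every $z\in Q$ lies in $[x,a^l]$, and so $[z,a^l]\subseteq[x,a^l]\subseteq H$. Thus $Q\subseteq H$ and $c(z)\le l$ throughout $Q$. In particular, no later index contributes to the sum. □

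**Proof of Theorem 3.5.** Let $g=\lceil3/\delta\rceil$, let $w$ be large, and put $t=\lfloor2^w\ln2\rfloor$ and $n=twg$. Divide the variables into $t$ *groups*, and each group into $w$ *packets* of $g$ variables. A group is *active* if all its packets have odd parity. Let $X(x)$ be the number of active groups, and let $f(x)=1$ if and only if $X(x)\ge1$. This function has a DNF with $t2^{(g-1)w}\le n^g$ terms.

For each sample, let $H$ be the false set of any extension whose false points have witnesses. Write

$$P_r=\{x:X(x)=r\},\qquad\pi_r=\mu(P_r),\qquad\alpha_r=\mathbb E_S\,\mu(H\cap P_r)/\pi_r.$$

We will show that $\alpha_r$ can decrease only very slowly with $r$.

Fix $r\le t/2$ and, for the moment, the sample. Choose a random subcube $Q$ as follows. Pick a uniform group $j$ and a uniform variable in each of its packets. Let these $w$ variables vary, and give all other variables uniform values. Let $I$ be the event that exactly $r$ groups other than $j$ are active.

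The subcube $Q$ has exactly one point at which group $j$ is active. Given $j$, this point is uniform among all points at which group $j$ is active. Hence

$$\Pr(I\text{ and }Q\subseteq H)\le\frac{2^w(r+1)}{t}\,\mu(H\cap P_{r+1}). \tag{7}$$

Given $j$, the point $\operatorname{far}(Q,b)$ has density

$$Y_j(x,b)=\prod_{\text{packets }P\text{ of group }j}\frac{2\,|P\cap\Delta(x,b)|}{g}$$

with respect to $\mu$. The event $I$ certainly holds if this point lies in $P_r$ and group $j$ is inactive at it. Multiplying the inequality of Lemma A.6 by the indicator of $I$ and averaging, we get

$$\Pr(I\text{ and }Q\subseteq H)\ge\mathbb E_x\Big[\mathbf 1_{H\cap P_r}(x)\ \frac1t\sum_{j\text{ inactive at }x}Y_j\big(x,a^{c(x)}\big)\Big]. \tag{8}$$

For fixed $x$ and uniform $b$, the variables $Y_j(x,b)$ are independent and nonnegative, with mean 1 and second moment $v=(1+1/g)^w\le2^{\delta w/2}$. The inequality $e^{-u}\le1-u+u^2/2$, valid for $u\ge0$, gives $\mathbb E\,e^{-uY_j}\le\exp(-u+u^2v/2)$.

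Put $\sigma=2^{-\delta w/8}$, and apply Markov's inequality with $u=\sigma/v$. A sum of $t-r$ of these variables is then smaller than $(1-\sigma)(t-r)$ with probability at most $\exp(-\sigma^2t/(4v))$. For fixed $x\in P_r$, the probability that this happens for at least one example is at most

$$m\exp\big(-2^{(1-3\delta/4)w-3}\big)\le2^{-w},$$

since $\log m\le(wg2^w)^{1-\delta}$ and $w$ is large.

Averaging (7) and (8) over the sample, we obtain

$$2^w(r+1)\pi_{r+1}\alpha_{r+1}\ge(1-\sigma)(t-r)\pi_r(\alpha_r-2^{-w}).$$

As $X$ is binomial, $2^w(r+1)\pi_{r+1}=(t-r)\pi_r/(1-2^{-w})$. Consequently $\alpha_{r+1}\ge\alpha_r-\zeta$, where $\zeta=\sigma+2^{1-w}$.

Thus $\alpha_r\ge\alpha_0-r\zeta$ for $r\le t/2$. This holds trivially for larger $r$, because then $r\zeta\ge1$. Using $\mathbb E X\le1$, we find that the expected error is

$$\pi_0(1-\alpha_0)+\sum_{r\ge1}\pi_r\alpha_r\ \ge\ \pi_0(1-\alpha_0)+(1-\pi_0)\alpha_0-\zeta\ \ge\ \min(\pi_0,1-\pi_0)-\zeta.$$

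Finally, $\pi_0=(1-2^{-w})^t=1/2+O(2^{-w})$ and $\zeta=O(n^{-\delta/9})$. □

### A.5 Rare classes

**Proof of Theorem 3.6.** We call the variables of a term of $f_w$ a *group*. Put $z=w/20+2$. A group is *full* in a point if it contains no zeros, and *light* if it contains fewer than $z$ zeros.

(a) Since $m$ is polynomial in $n$, the following statements hold simultaneously with probability $1-o(t^{-r})$:

- each group $j$ is full in some example;
- any two positive examples are at Hamming distance at least $n/4$;
- at least $m/2$ examples are negative.

Assume that they hold, and let $a_j$ be the first example in which group $j$ is full. With $\vee$ taken coordinatewise, define

$$G_j=\{x:\text{group }j\text{ is full in }x,\text{ and }x\vee a_j\text{ has at most }r\text{ light groups}\},$$

and let $h$ have the true set $G=T\cup\bigcup_jG_j$. As $T\subseteq G\subseteq T(f_w)$, it is an extension. Its true points have witnesses: each point of $T$ is its own witness, and $x\in G_j$ implies $[x,a_j]\subseteq G_j$.

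We next bound the error. Given only that $a_j$ exists, its coordinates outside group $j$ are uniform. For uniform $x$, each other group is therefore light in $x\vee a_j$ independently, with probability at most $2^z(7/8)^w\le t^{-2}$. Here we applied Markov's inequality to $2^{-Y}$, where $Y$ is the number of zeros. A point in which group $j$ is full misses $G_j$ only if at least $r$ other groups are light in $x\vee a_j$. So the contribution to the expected error is at most $t2^{-w}(t\cdot t^{-2})^r\le t^{-r}$.

It remains to find witnesses for the false points. Condition on the positions and values of the positive examples. The negative examples are then independent and uniform in $F(f_w)$. Fix $x\notin G$, and *freeze* some groups as follows.

1. If $x$ has more than $r$ light groups, freeze $r+1$ of them.
2. Otherwise, freeze all light groups of $x$. For each group $j$ which is full in $x$, also freeze $r+1$ groups which are light in $x\vee a_j$. These exist because $x\notin G_j$.

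At most one point of $T$ is at distance less than $n/8$ from $x$. If there is one, choose a coordinate $i_0$ in which it differs from $x$, and freeze the group of $i_0$ as well. In total, at most $(r+1)^2$ groups are frozen.

In each frozen full group, designate one coordinate other than $i_0$. A uniform point $b$ has, with probability at least $2^{-(r+1)^2w}$, the value 0 in the designated coordinates and the values of $x$ in all other frozen coordinates. Given this, the following two properties hold simultaneously with probability at least $1/2$.

- In every unfrozen group $b$ has a zero, and in Case 2 it has a zero in common with $x$. This fails with probability at most $t2^{-z}=1/4$.
- The subcube $[x,b]$ misses $T$. The nearby point is excluded by $i_0$, and the others are excluded except with probability $m2^{-n/8+(r+1)^2w}\le1/4$.

Such a point $b$ has no full group, so $b\in F(f_w)$. We claim that $[x,b]$ misses every $G_j$.

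Let $x'\in[x,b]$. On a frozen group, $x'$ either agrees with $x$ or has at most one zero. Hence a frozen group which is light in $x\vee a_j$ is light in $x'\vee a_j$. In Case 1, this gives $r+1$ light groups in $x'\vee a_j$ for every $j$. In Case 2, group $j$ can be full in $x'$ only if it is full in $x$, and then we again have $r+1$ light groups in $x'\vee a_j$. The claim follows.

Each negative example is thus a witness of $x$ with probability at least $2^{-(r+1)^2w-1}$. The probability that some false point of $h$ has no witness is at most $2^ne^{-n^2/4}=o(t^{-r})$. By Claim 2.1, $\operatorname{err}_{f_w}(m)\le2t^{-r}$.

(b) Suppose that a tree with fewer than $2^{t/2-3}$ leaves has error at most $t^{-19}/8$. We may assume that no path queries a variable twice. The leaves of depth greater than $t/2$ have total measure at most $1/8$. The leaves labeled 1 have total measure at most $2t^{-19}\le1/8$. Hence the leaves labeled 0 and of depth at most $t/2$ have total measure at least $3/4$.

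Each of these leaves at least $t/2$ groups untouched, so that $f_w=1$ on a fraction at least $1-(1-2^{-w})^{t/2}\ge t^{-19}/4$ of it. The error is then at least $3t^{-19}/16$, a contradiction. □
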